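# Plant-Independent Prior Weights for Moving Horizon Estimators with Exact Long-Horizon Efficiency Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven moving horizon estimator (DDMHE) of Duan, He, Lv and Wen imitates a model-based estimator with two scalar weights, $\alpha_1$ on the prior and $\alpha_2$ on the process noise. This paper asks how to choose these weights when the plant is unknown. For observable linear plants with isotropic Gaussian noise, we determine the exact worst-case ratio, in the long-horizon limit, between the mean-square error of that estimator and that of the optimal smoother. If $\beta=\alpha_1/\alpha_2$ and $\alpha_2$ equals the true noise ratio, the value is $1/(\beta(2-\beta))$ for $\beta<2$ and is infinite otherwise. We also find the value for every other $\alpha_2$, and show that $\alpha_1=\alpha_2$ is always the unique minimax prior weight. A finite-horizon bound involves the plant only through one integer. With known noise variances, bounded second moments and $N$ independent, sufficiently long data segments, it yields a DDMHE within a factor $1+\varepsilon$ of the optimal smoother, up to an $\mathcal O(1/N)$ term. Finally, long horizons give robust stability for $\beta<2$ under convex state constraints, and for $\beta\le1$ on uniformly observable Lipschitz nonlinear plants. Neither threshold can be raised.

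## I. Introduction

A moving horizon estimator (MHE) fits a state trajectory to a window of recent measurements. Older measurements enter through a penalty on the distance between the first state of the window and a prior estimate. A small weight on this penalty discards information, while a large weight can make the estimator diverge.

Linear MHE designs treat this penalty in two main ways. *Covariance-based* designs propagate a weight matrix by a Riccati equation and reproduce the Kalman filter when there are no constraints [2]. *Fixed-weight* designs use a constant weight and obtain the prior by predicting one step from the first state of the preceding window [3]. The second approach needs no covariance and carries over to nonlinear plants [4]. Its convergence conditions bound the weight in terms of the plant.

Data-driven MHEs replace the plant model by recorded trajectories [1], [5]. Duan et al. [1] learn a fixed-weight MHE from input-output data and sparse state samples. They study its distance from the corresponding model-based MHE (MBMHE) under a norm condition that holds for small prior weights. This leaves open how accurate the MBMHE itself is. Robust stability results such as [6] bound the error by the noise level, without comparison to the best achievable error. The closest performance result known to us is that of Schiller, Grüne and Müller [7]. They compare a delayed MHE with the infinite-horizon solution under a turnpike assumption, with error terms that depend on the plant. We know of no result that determines the loss caused by a given fixed weight uniformly over plants.

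This paper therefore asks whether one prior weight can serve every plant, and what any other weight costs. The answer has three parts.

1. For observable linear plants with isotropic Gaussian noise, we bound the error covariance of the MBMHE by a multiple of the optimal one. The bound has no explicit dependence on dimensions, matrix norms or condition numbers (**Theorem 1**). Its long-horizon limit is the exact worst case for every pair of weights with $\beta<2$, and the worst case is infinite for all other pairs (**Theorem 2**).
2. We give a DDMHE with equal weights that selects its horizon from data (**Algorithm 1**). For known noise variances, bounded second moments and independent, sufficiently long segments, we bound its error against the optimal smoother (**Theorem 3**).
3. For long horizons, the threshold on $\beta$ for robust stability is $2$ for observable linear plants with convex state constraints. It is $1$ for uniformly observable Lipschitz nonlinear plants (**Theorem 4**).

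Several ingredients are classical. With equal, correctly scaled weights and an infinite horizon, the MBMHE is the forward pass of a smoother based on the backward information filter [8], [9]. The threshold $2$ parallels the gain margin of linear-quadratic regulators [10]. One special case of our formula is the Kantorovich constant, familiar from least squares with a wrong covariance [11]. Lemma 1 uses the dyadic argument for triangular truncation [12]. Theorem 4 combines a one-step proximal inequality (cf. [13]) with a horizon-extension argument from predictive control [14], [15].

*Notation:* The vector $a_{[i,j]}$ stacks $a_i,\ldots,a_j$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. A matrix is Schur if its spectral radius is less than one.

## II. Problem Formulation

### A. System Description

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\tag{1}$$
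with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The variables $x_0\sim\mathcal N(\bar x_0,\sigma_0^2I)$, $\omega_k\sim\mathcal N(0,\sigma_\omega^2I)$ and $\nu_k\sim\mathcal N(0,\sigma_\nu^2I)$ are independent, with positive variances. The input $u_k$ may depend on $y_{[0,k]}$ and on an independent external signal.

Any $j$ consecutive outputs satisfy
$$y_{[k,k+j-1]}=G_jx_k+H_ju_{[k,k+j-2]}+F_j\omega_{[k,k+j-2]}+\nu_{[k,k+j-1]}.\tag{2}$$
With blocks numbered from zero, block row $i$ of $G_j$ is $CA^i$. Block $(i,l)$ of $F_j$ is $CA^{i-l-1}$ for $l<i$ and zero otherwise, and $H_j=F_j(I\otimes B)$.

**Assumption 1.** The pair $(C,A)$ is observable.

**Assumption 2.** $\sup_k\mathbb E\{\|x_k\|^2+\|u_k\|^2\}<\infty$.

### B. Data Collection

The offline data consist of $N$ segments of (1). Segment $i$ contains $\bar\ell$ outputs, the inputs between them, and one state sample $\bar x_{0,i}=x_{0,i}+\chi_i$ with $\chi_i\sim\mathcal N(0,\sigma_\chi^2I)$. Column $i$ of $Y^{\rm p}$ stacks the outputs. Column $i$ of $Z^{\rm p}$ stacks $\bar x_{0,i}$ and the inputs.

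**Assumption 3.** The segments are i.i.d. and independent of the online trajectory. In each segment, the initial state and the inputs form a zero-mean Gaussian vector with positive definite covariance. This vector, $\chi_i$, and the process and measurement noises are mutually independent.

Assumptions 2 and 3 are used only in Theorem 3.

### C. Problem Statement

Fix weights $\alpha_1,\alpha_2>0$ and a horizon $L$. At time $k+L$, the MBMHE minimizes
$$\alpha_1\|z_0-\bar x_k\|^2+\alpha_2\sum_{j=0}^{L-1}\|z_{j+1}-Az_j-Bu_{k+j}\|^2+\sum_{j=0}^{L}\|y_{k+j}-Cz_j\|^2\tag{3}$$
over $z_0,\ldots,z_L$ and reports $\hat x_k=z_0$. Define
$$\Gamma_j=G_j^T(I+F_jF_j^T/\alpha_2)^{-1},\qquad W_j=\Gamma_jG_j.\tag{4}$$
Omitting the subscript $L+1$, the estimate and the next prior are
$$\begin{aligned}\hat x_k&=(\alpha_1I+W)^{-1}\big[\alpha_1\bar x_k+\Gamma(y_{[k,k+L]}-Hu_{[k,k+L-1]})\big],\\ \bar x_{k+1}&=A\hat x_k+Bu_k.\end{aligned}\tag{5}$$
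The error $e_k=\hat x_k-x_k$ does not depend on the input. We describe the weights by
$$\beta=\frac{\alpha_1}{\alpha_2},\qquad\gamma=|1-\beta|,\qquad s=\frac{\alpha_2\sigma_\omega^2}{\sigma_\nu^2}.\tag{6}$$
The MBMHE of [1] has $s=1$ and $\beta=\alpha\sigma_\omega^2$, where $\alpha$ is its free parameter. A value $s\ne1$ represents a misjudged noise ratio.

For the benchmark, let $\Pi_k$ be the conditional covariance of $x_k$ given $x_0$, the external signal, and all past and future outputs. Every estimator, linear or not, has error second moment at least $\Pi_k$. Conditioning also on $x_1$ shows that $\Pi_{k+1}\succeq\Pi_k$, and Assumption 1 makes the sequence bounded. Its limit $P^{\rm o}$ is the steady-state covariance of the optimal smoother.

**Problem 1.** For fixed noise variances, determine
$$R(\alpha_1,\alpha_2)=\sup_{(A,C)}\ \limsup_{L\to\infty}\ \limsup_{k\to\infty}\ \frac{\mathbb E\|e_k\|^2}{\operatorname{tr}P^{\rm o}},\tag{7}$$
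where the supremum covers observable pairs of all dimensions. Then use the best weights to design a DDMHE with a finite horizon.

## III. DDMHE Design

The matrix $W_j$ measures the information about $x_k$ carried by $j$ outputs. Under Assumption 1 it increases to a finite limit $W_\infty\succ0$, as shown in Section VII-B.

**Definition 1.** The *information half-life* is $\tau=\min\{j\ge1:W_j\succeq W_\infty/2\}$.

This integer depends on $(A,C,\alpha_2)$. The next result explains its name and shows that finite windows suffice to bound it.

**Proposition 1.** Under Assumption 1, for every $j\ge1$:

(a) $W_j\succeq(1-2^{-\lfloor j/\tau\rfloor})W_\infty$;

(b) if $W_{2j}\preceq\frac32W_j$, then $\tau\le j$.

For an accuracy $\varepsilon>0$, let
$$\ell_\varepsilon(j)=j\,\big\lceil2\log_2(6+\log_2j)+\log_2(1+2/\varepsilon)\big\rceil.\tag{8}$$

**Algorithm 1: Equal-weight DDMHE.**

*Input:* $Y^{\rm p}$, $Z^{\rm p}$, $\sigma_\omega$, $\sigma_\nu$, $\sigma_\chi$, $\varepsilon$, and the online data. *Output:* estimates $\hat x_k^*$.

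1. Set $\alpha_1=\alpha_2=\sigma_\nu^2/\sigma_\omega^2$ and compute
$$[G_*,\ H_*]=Y^{\rm p}(Z^{\rm p})^T\big(Z^{\rm p}(Z^{\rm p})^T-N\sigma_\chi^2\operatorname{diag}(I_n,0)\big)^{-1}.\tag{9}$$
2. Build the block Toeplitz matrix $F_*$ from the block rows of $G_*$. Form $W_{*,j}$ from the leading blocks by (4).
3. Find the smallest $\tau_*\le\bar\ell/2$ with $W_{*,2\tau_*}\prec\frac75W_{*,\tau_*}$, and set $L+1=\ell_\varepsilon(\tau_*)$. Report failure if no such $\tau_*$ exists or if $L+1>\bar\ell$.
4. Let $\Phi_1$ and $\Phi_2$ be $G_*$ without its last and first block row, respectively. Let $\Phi_3$ be the first block column of $H_*$ without its first block. Set $[A_*,B_*]=\Phi_1^\dagger[\Phi_2,\Phi_3]$.
5. Run (5) with the starred matrices.

**Remark 1.** The constructions of $F_*$, $A_*$ and $B_*$ come from [1]. The subtraction in (9) is the usual errors-in-variables correction, which is absent there. It is needed under Assumption 3 because $\chi_i$ is correlated with $\bar x_{0,i}$. If $x_{0,i}\sim\mathcal N(0,\sigma_x^2I)$ is independent of the inputs, the uncorrected estimate converges to $\sigma_x^2G_{\bar\ell}/(\sigma_x^2+\sigma_\chi^2)$.

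## IV. Performance Analysis

### A. Finite-Horizon Efficiency

Define
$$\varphi(g,\gamma,s)=\frac{\big(s(g-\gamma)^2+1-g^2\big)\big(g^2/s+1-g^2\big)}{(1-\gamma g)^2},\tag{10}$$
and, for $0\le\gamma<1$,
$$K(\gamma,s)=\max\Big\{\frac1{1-\gamma^2},\ \max_{-1\le g\le1}\varphi(g,\gamma,s)\Big\}.\tag{11}$$
The plant and the horizon enter only through
$$\mu=(6+\log_2\tau)\,2^{-\frac12\lfloor(L+1)/\tau\rfloor}.\tag{12}$$

**Theorem 1.** Consider (1) and (5) under Assumption 1, and suppose that $\mu^2<\beta(2-\beta)$. Then $\alpha_1(\alpha_1I+W)^{-1}A$ is Schur, the limit $P_L=\lim_k\mathbb E\{e_ke_k^T\}$ exists, and $P_L\preceq K_LP^{\rm o}$, where
$$\sqrt{K_L}=\sqrt{K\Big(\frac{\gamma}{\sqrt{1-\mu^2}},\,s\Big)}+\frac{\mu\sqrt{\max\{s,1/s\}}}{\sqrt{1-\mu^2}-\gamma}.\tag{13}$$
If $\beta=s=1$, the bound also holds with $K_L=1/(1-\mu^2)$.

Section VII-C contains the proof. The matrix $A$ need not be stable, and $L$ need not exceed $n$. The estimate $\hat x_k$ is delayed by $L$ steps, but the guarantee extends to the current state.

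**Corollary 1.** Under the hypotheses of Theorem 1 with $s=1$, the minimizer $z_L$ of (3) estimates $x_{k+L}$ with steady-state error covariance at most $K_L$ times that of the Kalman filter.

To see this, fix $z_0$. The minimizing $z_L$ is the conditional mean of $x_{k+L}$ given $x_k=z_0$ and the window data. Its error is therefore $Te_k+r_k$ for a fixed matrix $T$, where $r_k$ is independent of $x_k$ and of the data up to time $k+L$. The Kalman filter covariance is at least $T\Pi_kT^T+\operatorname{Cov}(r_k)$, and $K_L\ge1$.

### B. Exact Worst-Case Efficiency

**Theorem 2.** For all $\alpha_1,\alpha_2>0$, the worst-case long-horizon ratio (7) is
$$R(\alpha_1,\alpha_2)=\begin{cases}K(|1-\beta|,s),&0<\beta<2,\\ \infty,&\beta\ge2.\end{cases}\tag{14}$$
The value is unchanged if the supremum is restricted to $n\le3$, or alternatively to nilpotent $A$. For $\beta>2$, there is an observable scalar plant on which $\mathbb E\|e_k\|^2\to\infty$ for every horizon.

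Section VII-D contains the proof. The statement about nilpotent $A$ shows that open-loop stability does not improve the worst case.

**Corollary 2.** If $s=1$ and $0<\beta<2$, then
$$R=\frac1{\beta(2-\beta)}.$$
For every fixed $\alpha_2$, the unique minimizer of $R$ over $\alpha_1$ is $\alpha_1=\alpha_2$, and the minimum is $(1+s)^2/(4s)$.

Both claims follow from the identity
$$\varphi(g,\gamma,s)=1+\frac{1-g^2}{s}\Big[(1-s)g+\gamma\,\frac{s(1-g^2)+g^2}{1-\gamma g}\Big]^2.$$
For $s=1$ the maximum is at $g=\gamma$, and for $\gamma=0$ it is at $g^2=1/2$. For $\gamma>0$, taking $g^2=1/2$ with $(1-s)g\ge0$ gives a value strictly above $K(0,s)$.

**Remark 2.** In the notation of [1], the minimax choice is $\alpha=\sigma_\omega^{-2}$. The rule $\alpha_1=\alpha_2$ itself requires no knowledge of the noise. Under this rule, misjudging the noise ratio by a factor of two costs at most $12.5\%$ in the long-horizon limit.

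### C. Finite-Sample Efficiency of the DDMHE

**Theorem 3.** Suppose that Assumptions 1–3 hold. Let $\tau$ be the half-life for $\alpha_2=\sigma_\nu^2/\sigma_\omega^2$, let $\varepsilon>0$, and let $\bar\ell\ge\ell_\varepsilon(2\tau)$. There is a constant $c$, independent of $N$ and $\theta\in(0,1)$, with the following property. If $N\ge c\log(2/\theta)$, then with probability at least $1-\theta$, Algorithm 1 succeeds, $\tau\le\tau_*\le2\tau$, and
$$\limsup_{k\to\infty}\mathbb E\|\hat x_k^*-x_k\|^2\le(1+\varepsilon)\operatorname{tr}P^{\rm o}+\frac{c\log(2/\theta)}N.\tag{15}$$
The expectation is conditional on the offline data.

Section VII-E contains the proof. Unlike the factors in Theorems 1 and 2, the constant $c$ depends on the system matrices. It also depends on the data distribution, $\bar\ell$, $\varepsilon$ and the moment bound.

### D. Constraints and Nonlinear Plants

Now consider
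$$x_{k+1}=f(x_k,u_k)+\omega_k,\qquad y_k=h(x_k)+\nu_k,$$
with arbitrary bounded noise and with all states in a known closed set $\mathbb X$. In (3), replace the linear maps by $f$ and $h$, impose $z_j\in\mathbb X$, and take any global minimizer. The prior is $\bar x_{k+1}=f(\hat x_k,u_k)$.

**Assumption 4.** The maps $h$ and $f(\cdot,u)$ are Lipschitz, uniformly in $u$. There are $j_0\ge1$ and $c_1>0$ such that, for all inputs and all sequences $z,z'$ in $\mathbb X$,
$$c_1\|z_0-z_0'\|^2\le\sum_{j=0}^{j_0-1}\|h(z_j)-h(z_j')\|^2+\sum_{j=0}^{j_0-2}\|w_j-w_j'\|^2,\tag{16}$$
where $w_j=z_{j+1}-f(z_j,u_j)$ and $w_j'=z'_{j+1}-f(z'_j,u_j)$.

Every observable linear plant satisfies this assumption with $j_0=n$.

**Theorem 4.** Suppose that Assumption 4 holds, together with one of the following:

(i) $0<\beta\le1$;

(ii) $0<\beta<2$, the maps $f$ and $h$ are linear, and $\mathbb X$ is convex.

Then for every sufficiently large $L$ there are $c>0$ and $\lambda\in(0,1)$ such that
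$$\|e_k\|\le c\lambda^k\|\bar x_0-x_0\|+c\sup_j(\|\omega_j\|+\|\nu_j\|).\tag{17}$$
Conversely, for each $\beta>1$ there is a smooth scalar plant satisfying Assumption 4 on which (17) fails for every $L$. For each $\beta>2$ there is such a linear plant.

Section VII-F contains the proof. Thus the minimax weight for linear plants is also the largest weight that is safe for all nonlinear plants in this class.

## V. Example

An analytic example shows the cost of enforcing the norm condition of [1]. Its model-based form is $\|\alpha_1(\alpha_1I+W)^{-1}A\|<1$. Take unit noise variances, $\alpha_2=1$, $L\ge2$, and
$$A=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad C=cI,\qquad c>0.$$
Then $W_j=\operatorname{diag}(w,c^2)$ for all $j\ge2$, where $w=c^2+4c^2/(1+c^2)$.

The norm condition reads $2\beta/(\beta+c^2)<1$, or $\beta<c^2$. For every such weight and horizon, the first error component has variance
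$$\frac{w+\beta^2}{(w+\beta)^2}\ge\frac1{4w}\ge\frac1{20c^2}.$$
Ignoring the outputs altogether gives mean-square error $6$, so $\operatorname{tr}P^{\rm o}\le6$. The norm condition therefore forces an unbounded loss as $c\to0$.

On the other hand, $\tau\le2$. With $\beta=1$ and $L=13$, we have $\mu^2\le49/128$. Theorem 1 then gives $P_L\preceq1.63\,P^{\rm o}$ for every $c$.

## VI. Conclusion

We have determined the worst-case long-horizon efficiency of the fixed-weight MHE (5) over observable linear plants with isotropic Gaussian noise. Giving the prior the same weight as the process noise is the unique minimax rule. Under Assumptions 1–3, it leads to a nearly optimal DDMHE with a horizon selected from data. The same rule lies exactly at the stability threshold for uniformly observable Lipschitz plants. The optimality claims concern the weights, not the horizon (8) or the constant in (15).

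## VII. Appendix

In Sections VII-A to VII-E, we multiply the state by $\sqrt{\alpha_2}/\sigma_\nu$ and the output by $1/\sigma_\nu$. This preserves $\tau$ and all covariance ratios, and gives
$$\alpha_2=1,\qquad\alpha_1=\beta,\qquad\sigma_\nu^2=1,\qquad\sigma_\omega^2=s.$$
Write $\ell=L+1$. Equations (2) and (5) give
$$(\beta I+W)e_k=\beta(Ae_{k-1}-\omega_{k-1})+\xi_k,\qquad\xi_k=\Gamma(F\omega_{[k,k+L-1]}+\nu_{[k,k+L]}).\tag{18}$$

### A. Three Auxiliary Lemmas

Consider (1) with $x_0=0$ and zero input. Identify a random variable $\sum_k(a_k^T\omega_k+b_k^T\nu_k)$ with its square-summable coefficients $(a,b)$. Its variance is
$$\|(a,b)\|_s^2=s\|a\|^2+\|b\|^2.$$
The norm $\|\cdot\|_1$ is the case $s=1$, and the two norms are equivalent. Let $\mathcal Y$ be the closed span of all output components. Let $d_s$ and $d_1$ denote the distances to $\mathcal Y$ in these norms.

**Lemma 1.** Let $M=(M_{ij})_{i,j\ge1}$ be block upper triangular. Suppose that, for all $a\le b$, its submatrix with $i\le a$ and $j\ge b$ has norm at most $\eta\,2^{-\frac12\lfloor(b-a)/\tau\rfloor}$. Then $\|M\|\le(6+\log_2\tau)\eta$.

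*Proof.* Let $d=\lceil\log_2\tau\rceil$ and split the indices into consecutive groups of length $2^d$. Repeated bisection decomposes the part of $M$ within groups into its block diagonal and $d$ further layers. Each of these $d+1$ matrices is a direct sum of rectangles of norm at most $\eta$.

For $q\ge1$, the part joining each group to its $q$th successor is also a direct sum of rectangles. Their norms are at most $\eta2^{-(q-1)/2}$. Summing gives $\|M\|\le(d+3+\sqrt2)\eta\le(6+\log_2\tau)\eta$. $\square$

**Lemma 2.** Under Assumption 1, let $\rho_k=(I+W)^{-1/2}(\xi_k-\omega_{k-1})$ for $k\ge1$. In the norm $\|\cdot\|_1$, the components of these vectors are orthonormal. For every $X$ in their span, the orthogonal projection of $X$ onto $\mathcal Y$ has norm at most $\mu\|X\|_1$.

*Proof.* The claim concerns only $\|\cdot\|_1$, so we may take both noises to have unit variance. Then $\operatorname{Cov}(\xi_k)=W$ and $\operatorname{Cov}(\rho_k)=I$. The vector $\rho_k$ is independent of $x_j$ and $y_j$ for $j<k$. Moreover,
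$$\operatorname{Cov}(\xi_k-\omega_{k-1},\,y_{[k,k+L]})=\Gamma(I+FF^T)-G^T=0.$$
Thus $\rho_k$ is orthogonal to $x_{[0,k-1]}$ and $y_{[0,k+L]}$. The identity
$$\xi_k-\omega_{k-1}=\Gamma y_{[k,k+L]}-(I+W)x_k+Ax_{k-1}\tag{19}$$
shows that every earlier $\rho_j$ is a linear function of those variables. This proves orthonormality.

Fix $a\ge1$ and $j\ge\ell$, and let $X$ lie in the span of the components of $\rho_1,\ldots,\rho_a$. By (19), $X$ is a linear function of $x_{[1,a]}$ and $y_{[0,a+j-1]}$. Let $J\succ0$ be the conditional precision matrix of $x_{[1,a]}$ given $y_{[0,a-1]}$. By (2), observing $j$ more outputs changes it to $J+\operatorname{diag}(0,W_j)$. With $m_j=2^{-\lfloor j/\tau\rfloor}$, Proposition 1(a) gives
$$J+\operatorname{diag}(0,W_j)\succeq(1-m_j)\big(J+\operatorname{diag}(0,W_\infty)\big).$$
Inverting this inequality yields
$$\operatorname{Var}(X\mid y_{[0,a+j-1]})-\operatorname{Var}(X\mid\mathcal Y)\le m_j\operatorname{Var}(X).\tag{20}$$

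Let $\iota_t$ be the normalized innovations of $y_t$, whose components form an orthonormal basis of $\mathcal Y$. The left side of (20) is the squared norm of the projection of $X$ onto $\{\iota_t:t\ge a+j\}$. Put $M_{ib}=\mathbb E\{\rho_i\iota_{b+\ell}^T\}$ for $i,b\ge1$. This matrix contains all nonzero correlations between the two families, and it is block upper triangular. Taking $j=\ell+b-a$ in (20) verifies the hypothesis of Lemma 1 with $\eta=2^{-\frac12\lfloor\ell/\tau\rfloor}$. Hence $\|M\|\le\mu$. $\square$

**Lemma 3.** Let $X$ be orthogonal to $\mathcal Y$ in $\|\cdot\|_1$. Let $Y=(v,0)$ satisfy $\|Y\|_1\le\gamma\|X\|_1$ for some $0\le\gamma<1$. Then
$$\|X+Y\|_s^2\le K(\gamma,s)\,d_s(X+Y)^2.$$

*Proof.* Normalize $X=(a,b)$ so that $\|X\|_1=1$. Set $u=\|a\|^2$ and $c=\langle a,v\rangle$. The pair $(u,c)$ lies in the compact convex set
$$D=\{(u,c):0\le u\le1,\ c^2\le\gamma^2u\}.$$
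The vector $X'=(a/s,b)$ is orthogonal to $\mathcal Y$ in $\|\cdot\|_s$, and $\langle X+Y,X'\rangle_s=1+c>0$. Therefore $d_s(X+Y)\ge(1+c)/\|X'\|_s$, which gives
$$\frac{\|X+Y\|_s^2}{d_s(X+Y)^2}\le\frac{s(u+2c+\gamma^2)+1-u}{1+c}\cdot\frac{u/s+1-u}{1+c}.$$

Through each point of $D$ passes a line on which the second factor is constant. On the segment of this line in $D$, the first factor is linear-fractional and hence monotone. The maximum over $D$ is thus attained on its boundary.

On the part $c^2=\gamma^2u$, write $u=g^2$ and $c=-\gamma g$. The product is then $\varphi(g,\gamma,s)$. On the part $u=1$, it is $(1+2c+\gamma^2)/(1+c)^2$. This is at most $1/(1-\gamma^2)$, because
$$(1+c)^2-(1-\gamma^2)(1+2c+\gamma^2)=(c+\gamma^2)^2.\qquad\square$$

### B. Proof of Proposition 1

For $S\succeq0$, define $\mathcal R_j(S)$ by
$$x^T\mathcal R_j(S)x=\min_{z_0=x}\Big\{\sum_{i=0}^{j-1}\big(\|Cz_i\|^2+\|z_{i+1}-Az_i\|^2\big)+z_j^TSz_j\Big\}.$$
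As a minimum of nondecreasing affine functions of $S$, this map is monotone and concave. Since $\min_w\{\|w\|^2+\|G_jx+F_jw\|^2\}=x^TW_jx$, we have $\mathcal R_j(0)=W_j$ and $\mathcal R_j(W_i)=W_{i+j}$.

The sequence $W_j$ is nondecreasing. Taking $z_i=0$ for $i\ge1$ bounds it by $C^TC+A^TA$. Observability gives $W_\infty\succeq W_n\succ0$, and continuity gives $\mathcal R_j(W_\infty)=W_\infty$.

For (a), suppose that $W_{i\tau}\succeq(1-2^{-i})W_\infty$, as holds for $i=1$. Then
$$W_{(i+1)\tau}\succeq\mathcal R_\tau\big((1-2^{-i})W_\infty\big)\succeq(1-2^{-i})W_\infty+2^{-i}W_\tau\succeq(1-2^{-i-1})W_\infty.$$
Induction and monotonicity prove the claim.

For (b), concavity gives $\mathcal R_j(2W_j)\preceq2W_{2j}-W_j\preceq2W_j$. By induction, $W_{ij}\preceq2W_j$ for all $i$. Hence $W_\infty\preceq2W_j$. $\square$

### C. Proof of Theorem 1

The hypothesis says that $\Delta=\sqrt{1-\mu^2}-\gamma>0$. Let $\mathcal A=\beta(\beta I+W)^{-1}A$. First take zero input and $x_0=\hat x_0=0$, so that $e_0=0$. For $q\in\mathbb R^n$, (18) gives $q^Te_k=X+Y$, where
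$$X=\sum_{j=1}^kv_j^T(I+W)^{1/2}\rho_j,\qquad Y=(1-\beta)\sum_{j=1}^kv_j^T\omega_{j-1},$$
and $v_j=(\beta I+W)^{-1}(\mathcal A^T)^{k-j}q$. By Lemma 2, $\|X\|_1\ge\|v\|$, while $\|Y\|_1=\gamma\|v\|$.

Decompose $X=X_\parallel+X_\perp$ orthogonally in $\|\cdot\|_1$, with $X_\parallel\in\mathcal Y$. Lemma 2 gives $\|X_\parallel\|_1\le\mu\|X\|_1$, so
$$d_1(q^Te_k)\ge\|X_\perp\|_1-\|Y\|_1\ge\Delta\|X\|_1\ge\Delta\|v\|.\tag{21}$$
Since $q^T\hat x_k\in\mathcal Y$, the variables $q^Te_k$ and $q^Tx_k$ have the same distance to $\mathcal Y$ in either norm. Estimating $x_k$ by $W_n^{-1}\Gamma_ny_{[k,k+n-1]}$ shows that $d_1(q^Tx_k)^2\le q^TW_n^{-1}q$. Thus
$$\Delta^2\sum_{i=0}^{k-1}\|(\beta I+W)^{-1}(\mathcal A^T)^iq\|^2\le q^TW_n^{-1}q$$
for all $k$ and $q$. It follows that $\mathcal A$ is Schur.

Next, $\|Y\|_1\le\gamma(1-\mu^2)^{-1/2}\|X_\perp\|_1$ and $d_s(X_\perp+Y)=d_s(q^Te_k)$. Lemma 3 gives
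$$\|X_\perp+Y\|_s\le K\big(\gamma/\sqrt{1-\mu^2},s\big)^{1/2}d_s(q^Te_k).$$
Norm equivalence and (21) give
$$\|X_\parallel\|_s\le\max\{1,\sqrt s\}\,\mu\|X\|_1\le\frac{\mu\sqrt{\max\{s,1/s\}}}{\Delta}\,d_s(q^Te_k).$$
Add these bounds and use $d_s(q^Te_k)^2=q^T\Pi_kq$. This proves $\operatorname{Cov}(e_k)\preceq K_L\Pi_k$. If $\beta=s=1$, then $Y=0$ and $\|X\|_1^2\le d_1(X)^2/(1-\mu^2)$, which gives the second constant.

The actual initial error adds $\mathcal A^ke_0$, which vanishes in mean square. The forcing in (18) is stationary, so the covariance converges. Letting $k\to\infty$ completes the proof. $\square$

### D. Proof of Theorem 2

For a fixed plant, $\mu\to0$ as $L\to\infty$. Theorem 1 and the continuity of $K$ give the upper bound. We prove the lower bounds in four steps, writing $\tilde\gamma=1-\beta$.

*Step 1: The long-horizon limit.* Let $\xi_k^{(j)}$ denote $\xi_k$ for a window of $j$ outputs. As a function of the error $e$ in its first state, the optimal cost of this window without the prior is $e^TW_je-2e^T\xi_k^{(j)}$ plus a constant. One step of dynamic programming gives
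$$\begin{aligned}W_{j+1}&=C^TC+A^T(I+W_j)^{-1}W_jA,\\ \xi_k^{(j+1)}&=C^T\nu_k+A^T(I+W_j)^{-1}\big(\xi_{k+1}^{(j)}+W_j\omega_k\big).\end{aligned}\tag{22}$$
We use the following standard facts [16]. For detectable $(C,A)$, this Riccati iteration from $W_0=0$ converges to the solution $W_\infty$ for which $(I+W_\infty)^{-1}A$ is Schur. That solution is continuous on the set of detectable pairs.

The noise coefficients of $\xi_k^{(j)}$ therefore converge as $j\to\infty$, under a common geometric bound. If $\beta(\beta I+W_\infty)^{-1}A$ is also Schur, then $P_L\to P_\infty$. Here $P_\infty$ is the stationary covariance obtained from (18) and (22) with $W_\infty$, and it is locally continuous in $(A,C)$.

*Step 2: A scalar family.* For $g\in(-1,1)$ and small $\eta>0$, take
$$a=1-g\eta,\qquad c=\eta\sqrt{1-g^2}.$$
The limit information $w$ is the positive root of $w^2+(1-a^2-c^2)w-c^2=0$. With $a_c=a/(1+w)$, we obtain
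$$w=(1-g)\eta+O(\eta^2),\qquad1-a_c=\eta+O(\eta^2),$$
$$\beta+w-\beta a=(1-\tilde\gamma g)\eta+O(\eta^2).\tag{23}$$

If $\beta>2$, choose $g$ with $\tilde\gamma g>1$. For small $\eta$ and every $L$,
$$\frac{\beta a}{\beta+W_{L+1}}\ge\frac{\beta a}{\beta+w}>1.$$
The contribution of $x_0-\bar x_0$ to $e_k$ grows exponentially and is independent of the other contributions. This proves the divergence claim.

*Step 3: Three states.* Let $\beta\le2$. For $t\ge0$, $M>0$ and $b\in(0,1)$, take
$$A=\begin{bmatrix}a&0&0\\0&0&0\\M&0&b\end{bmatrix},\qquad C=\begin{bmatrix}C_0\\ \delta I_3\end{bmatrix},\qquad C_0=\begin{bmatrix}c\sqrt{1+t^2}&t&0\end{bmatrix}.$$
The pair is observable for $\delta>0$ and detectable for $\delta=0$. The second state acts as extra measurement noise. The third amplifies the low-frequency error in the first.

First set $\delta=0$. Dividing the first output by $\sqrt{1+t^2}$ gives $y_k'=cx_k^{(1)}+\nu_k'$. For $k\ge1$, the noise $\nu_k'$ is white, is independent of the first state, and has variance
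$$r=\frac{1+st^2}{1+t^2}.$$
Minimizing (3) over the second and third states leaves the problem for the scalar plant $(a,c)$. The only change is that the first output residual has weight $\lambda=(1+t^2)/(1+t^2/\beta)$. In the long-horizon limit,
$$\begin{aligned}\big(\beta+w+(\lambda-1)c^2\big)e_k^{(1)}&=\beta\big(ae_{k-1}^{(1)}-\omega_{k-1}^{(1)}\big)+\xi_k+(\lambda-1)c\nu_k',\\ \xi_k&=c\nu_k'+a_c\big(\xi_{k+1}+w\omega_k^{(1)}\big),\\ e_k^{(3)}&=be_{k-1}^{(3)}+Me_{k-1}^{(1)}-\omega_{k-1}^{(3)}.\end{aligned}$$
The second error component does not feed back. By (23), the error dynamics are therefore stable for small $\eta$.

As $\eta\to0$, the zero-frequency gains from $\omega^{(1)}$ and $\nu'$ to $\eta e^{(1)}$ tend to
$$\frac{\tilde\gamma-g}{1-\tilde\gamma g}\qquad\text{and}\qquad\frac{\sqrt{1-g^2}}{1-\tilde\gamma g}.$$
Hence the spectral density $S$ of $e^{(1)}$ satisfies
$$\eta^2S(0)\to\frac{s(g-\tilde\gamma)^2+r(1-g^2)}{(1-\tilde\gamma g)^2}.\tag{24}$$

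Given $x_0$ and all $y_k'$, the sequence $(x_k^{(1)})_{k\ge1}$ has a tridiagonal Toeplitz precision operator. Its symbol is
$$1/S^{\rm o}(\vartheta)=|1-ae^{i\vartheta}|^2/s+c^2/r.$$
The inverse of a compression of a positive definite operator is at most the compression of its inverse. The conditional covariance is thus at most the Toeplitz operator with symbol $S^{\rm o}$.

Estimate the third state by passing the conditional mean of the first through its dynamics, and estimate the second by zero. For every $\delta$, this gives
$$\operatorname{tr}P^{\rm o}\le\frac{M^2}{2\pi}\int_{-\pi}^{\pi}\frac{S^{\rm o}(\vartheta)}{|1-be^{i\vartheta}|^2}\,d\vartheta+c',$$
where $c'$ does not depend on $M$ or $\delta$. At $\delta=0$, $\operatorname{tr}P_\infty$ is at least the same integral term with $S$ in place of $S^{\rm o}$.

Let $\delta\downarrow0$ using Step 1, then $M\to\infty$, and then $b\uparrow1$. The Poisson kernel concentrates at zero, so $R\ge S(0)/S^{\rm o}(0)$. Since $1/S^{\rm o}(0)=\eta^2(g^2/s+(1-g^2)/r)$, (24) gives
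$$R\ge\varphi(g,\tilde\gamma,s/r).$$
Taking $t=0$ gives $\varphi(g,\tilde\gamma,s)$, while $t\to\infty$ gives $\varphi(g,\tilde\gamma,1)$.

For $\beta<2$, the latter equals $1/(1-\gamma^2)$ at $g=\tilde\gamma$. Since $\varphi(g,\tilde\gamma,s)=\varphi(-g,-\tilde\gamma,s)$, both terms of (11) are lower bounds. For $\beta=2$, the value $\varphi(g,-1,1)=2/(1+g)$ is unbounded. This proves (14) with $n\le3$.

*Step 4: Nilpotent plants.* Take an observable plant from Step 2 or 3, so that $C$ is injective. Form a plant with $J$ stages,
$$x_{k+1}^1=\omega_k^1,\qquad x_{k+1}^{j+1}=Ax_k^j+\omega_k^{j+1}\quad(j<J),\qquad y_k^j=Cx_k^j+\nu_k^j.$$
It is nilpotent and observable. Its diagonals $(x_{k+j}^j)_{j=1}^J$ are independent runs of the original plant from zero. For $L\ge J$, problem (3) separates along the diagonals. The error at stage $j$ then obeys (18) with $J-j+1$ outputs.

For a plant from Step 3, the geometric bounds of Step 1 show that this error covariance tends to $P_\infty$ as $\min\{j,J-j\}\to\infty$. The optimal covariance at stage $j$ is that of a fixed-interval smoother. It is uniformly bounded by observability and tends to $P^{\rm o}$ in the same limit. Summing over stages, the ratio of traces has lower limit at least $\operatorname{tr}P_\infty/\operatorname{tr}P^{\rm o}$ as $J\to\infty$.

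For the scalar plant with $\beta>2$, the coefficient of the first process noise in the last error grows exponentially with $J$. The optimal trace is $O(J)$, so the ratio is unbounded. $\square$

### E. Proof of Theorem 3

Let $\Sigma\succ0$ be the covariance of the true initial state and the inputs of a segment. Then
$$\mathbb E\{Z^{\rm p}(Z^{\rm p})^T\}/N=\Sigma+\sigma_\chi^2\operatorname{diag}(I_n,0),\qquad\mathbb E\{Y^{\rm p}(Z^{\rm p})^T\}/N=[G_{\bar\ell},H_{\bar\ell}]\Sigma.$$
Each entry of these sample moments is an average of i.i.d. products of Gaussian variables. By Bernstein's inequality [17, Section 2.8], it deviates from its mean by more than $t$ with probability at most $2\exp(-c'N\min\{t,t^2\})$. A union bound shows that, for $N\ge c\log(2/\theta)$ and with probability at least $1-\theta$,
$$\|[G_*,H_*]-[G_{\bar\ell},H_{\bar\ell}]\|\le\delta_N:=c''\sqrt{\log(2/\theta)/N}.$$
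We work on this event. Increasing $c$ makes $\delta_N$ as small as needed.

For each $j<\tau$, Proposition 1(b) provides a vector $q$ with $q^TW_{2j}q>\frac32q^TW_jq\ge\frac75q^TW_jq$. Proposition 1(a) gives $W_{4\tau}\preceq\frac43W_{2\tau}\prec\frac75W_{2\tau}$. These finitely many strict inequalities survive small perturbations. Hence $\tau\le\tau_*\le2\tau$ and $L+1\le\bar\ell$.

By (8), $\mu^2\le\varepsilon/(2+\varepsilon)$. Theorem 1 therefore gives $P_L\preceq(1+\varepsilon/2)P^{\rm o}$ for the MBMHE with the selected horizon. Write this estimator as
$$\hat x_k=\mathcal A\hat x_{k-1}+\mathcal B\zeta_k,$$
where $\zeta_k$ stacks $u_{[k-1,k+L-1]}$ and $y_{[k,k+L]}$.

Since $G_{\bar\ell-1}$ has full column rank, the learned coefficients $\mathcal A_*,\mathcal B_*$ are locally smooth functions of $G_*,H_*$. They differ from $\mathcal A,\mathcal B$ by $O(\delta_N)$, uniformly over the finitely many possible horizons. The difference $D_k=\hat x_k^*-\hat x_k$ satisfies
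$$D_k=\mathcal A_*D_{k-1}+(\mathcal A_*-\mathcal A)\hat x_{k-1}+(\mathcal B_*-\mathcal B)\zeta_k.$$
All matrices near the Schur matrix $\mathcal A$ contract in a common norm. The vectors $\hat x_k$ and $\zeta_k$ have bounded second moments by Assumption 2 and Theorem 1. Thus $\limsup_k\mathbb E\|D_k\|^2=O(\delta_N^2)$.

Let $x_k^{\rm o}$ be the conditional mean associated with $\Pi_k$. Orthogonality gives
$$\begin{aligned}\mathbb E\|\hat x_k^*-x_k\|^2&=\operatorname{tr}\Pi_k+\mathbb E\|\hat x_k^*-x_k^{\rm o}\|^2\\&\le\operatorname{tr}\Pi_k+2\big(\mathbb E\|e_k\|^2-\operatorname{tr}\Pi_k\big)+2\mathbb E\|D_k\|^2.\end{aligned}$$
Letting $k\to\infty$ proves (15). $\square$

### F. Proof of Theorem 4

Divide the cost by $\alpha_2$ and rescale the output, so that the three weights become $\beta,1,1$. Assumption 4 persists with new constants. Minimizers exist because the cost is continuous and coercive on a closed set.

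*Step 1: A descent inequality.* Let $V_{k,j}(z)$ be the optimal cost, without the prior, of a window of $j$ outputs that starts from $z$ at time $k$. It is infinite outside $\mathbb X$. Abbreviate $V=V_{k+1,\ell}$, $\hat x=\hat x_{k+1}$ and $\bar x=\bar x_{k+1}$, so that $\hat x$ minimizes $V+\beta\|\cdot-\bar x\|^2$. We claim that
$$V(\hat x)+\kappa\|\hat x-\bar x\|^2\le V(z)+\|z-\bar x\|^2\quad\text{for all }z,\tag{25}$$
with $\kappa=\beta$ in case (i) and $\kappa=\beta(2-\beta)$ in case (ii).

In case (i), this follows from optimality and $\beta\le1$. In case (ii), $V$ is convex and $-2\beta v$ is a subgradient at $\hat x$, where $v=\hat x-\bar x$. With $q=z-\bar x$,
$$V(z)+\|q\|^2-V(\hat x)\ge\|q\|^2-2\beta v^T(q-v)=\|q-\beta v\|^2+\beta(2-\beta)\|v\|^2.$$
This proves (25). Minimizing over $z$ gives
$$V_{k+1,\ell}(\hat x_{k+1})+\kappa\|\hat x_{k+1}-\bar x_{k+1}\|^2+\|y_k-h(\hat x_k)\|^2\le V_{k,\ell+1}(\hat x_k).\tag{26}$$

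*Step 2: Extending the window.* Define $U_{k,j}$ like $V_{k,j}$, but subtract the true noise from every residual. The true trajectory then has zero cost. Jumping to it after one step, and using (16), gives
$$c_1\|z-x_k\|^2\le U_{k,j}(z)\le c_2\|z-x_k\|^2,\qquad z\in\mathbb X.\tag{27}$$
The lower bound holds for $j\ge j_0$ and the upper bound for all $j$. The constant $c_2$ is the sum of the squared Lipschitz constants.

An optimal trajectory for $U_{k,\ell}(z)$ contains $\lfloor\ell/j_0\rfloor$ disjoint blocks of length $j_0$. By (16), one block starts at a state with squared error at most $U_{k,\ell}(z)/(c_1\lfloor\ell/j_0\rfloor)$. Follow the trajectory to that state and then jump to the true trajectory. This shows that
$$U_{k,\ell+1}(z)\le(1+\delta)U_{k,\ell}(z),\qquad\delta=\frac{c_2}{c_1\lfloor\ell/j_0\rfloor}.\tag{28}$$

*Step 3: Contraction.* Put $U_k=U_{k,\ell}(\hat x_k)$ and $d=\sqrt{\ell+1}\,\sup_j(\|\omega_j\|+\|\nu_j\|)$, and let
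$$\psi_k=\|\hat x_{k+1}-f(\hat x_k,u_k)-\omega_k\|^2+\|h(\hat x_k)-h(x_k)\|^2.$$
Both sides of (26) are squared norms of residual vectors. Subtracting the true noise changes either norm by at most $d$. Since $0<\kappa\le1$, (26) and (28) give
$$U_{k+1}+\kappa\psi_k\le\big(\sqrt{(1+\delta)U_k}+2d\big)^2\le(1+\delta)^2U_k+4(1+1/\delta)d^2.\tag{29}$$
By (16) and (27), $\sum_{i<j_0}\psi_{k+i}\ge(c_1/c_2)U_k$. Iterating (29) yields
$$U_{k+j_0}\le\big[(1+\delta)^{2j_0}-\kappa c_1/c_2\big]U_k+c_3d^2,$$
where $c_3$ depends only on $\delta$ and $j_0$. The bracket is less than one for large $L$.

Comparison with the true trajectory gives $\sqrt{U_0}\le\sqrt\beta\,\|\bar x_0-x_0\|+2d$. Inequality (29) controls the intermediate times, and (27) then gives (17).

*Step 4: Sharpness.* For $\beta>2$, use the scalar plant of Section VII-D.

For $\beta>1$, choose $\eta\in(0,1)$ with $\beta(1-\eta)^2>1+\eta^2$. Let $f$ be smooth, with $f=0$ on $(-\infty,0]$ and $f=1$ on $[\eta,\infty)$. Let $h(x)=\eta x$ and $\mathbb X=\mathbb R$. Assumption 4 holds with $j_0=1$.

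Take the noise-free trajectory $x_k=0$ and the prior $\bar x_0=1$. Whenever $\bar x_k=1$, the candidate $(1,0,\ldots,0)$ costs at most $1+\eta^2$. Every candidate with $z_0\le\eta$ costs at least $\beta(1-\eta)^2$. Hence $\hat x_k>\eta$ and $\bar x_{k+1}=1$. The error exceeds $\eta$ at all times, for every horizon. $\square$
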